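# Intrinsic Bounds for Estimating the Proportion of True Null Hypotheses in Gaussian and Student Multiple Testing Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Estimators of the proportion $\pi_0$ of true null hypotheses that rely on $p$-values near 1 are inconsistent for two-sided Gaussian tests and for all Student tests. We determine how accurately any method can estimate $\pi_0$ from $m$ independent statistics whose non-null effects are arbitrary, but of size at least $\theta_0$. For two-sided Student tests, the logarithm of the minimax risk is equivalent to $-\theta_0\sqrt{(2/\pi)\log m}$. For one-sided Student tests, it is equivalent to $-\sqrt{\theta_0}\,(4\log m/(\pi\sqrt3))^{3/4}$. Both formulas hold from one degree of freedom up to $o(\log m)$. Gaussian statistics give the same orders with strictly larger constants. In particular, in two-sided problems, not knowing the variances costs exactly a factor $2/\pi$ in longitudinal sample size.

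The same rates govern False Discovery Rate (FDR) control. No procedure can bring its FDR uniformly closer to the target level. We construct a plug-in procedure that attains the bound without knowing $\theta_0$, and controls FDR for every $m$ and every configuration of effects.

**Keywords:** Multiple testing, False Discovery Rate, proportion of true null hypotheses, minimax rate, Student distribution, purity, criticality.

## 1. Introduction

When many hypotheses are tested, the proportion $\pi_0$ of true nulls matters for two reasons. It tells how many effects there are to be found. It also tells how far the level of the procedure of Benjamini and Hochberg (1995), denoted by BH95, can be raised without losing FDR control. We study three questions for Gaussian and Student statistics:

1. a question of **estimation**: how well can $\pi_0$ be known?
2. a question of **design**: how does the answer depend on the longitudinal sample size, that is, the number of observations behind each statistic?
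3. a question of **selection**: how much of the target FDR level must remain unspent?

### 1.1 Known bounds for the estimation problem

**Large $p$-values.** The estimator of Storey (2002) and its refinements aim at the density of the $p$-values at 1. This density equals $\pi_0$ only under the purity condition of Genovese and Wasserman (2004). Neuvial (2010, 2013) showed that purity fails for two-sided Gaussian tests and for Student tests, and that convergence is slow for one-sided Gaussian tests. He asked for an analysis that accounts for longitudinal sample size, and whether Fourier methods escape these limitations. Later work that leaves the alternative distribution unspecified (Nguyen and Matias, 2014; Patra and Sen, 2016; Gao and Roquain, 2026) faces the same identifiability barrier.

**Gaussian mixtures.** Meinshausen and Rice (2006) and Cai et al. (2007) studied sparse mixtures. Jin (2008) obtained consistency without purity by Fourier methods, which Chen (2019) extended to other families. Cai and Jin (2010) found logarithmic minimax rates under smoothness assumptions on the effects.

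The closest results are those of Carpentier and Verzelen (2019), who determined separation distances for testing sparsity up to constant factors. In the two-sided Gaussian problem, these correspond to an exponent of order $\theta_0\sqrt{\log m}$ with an undetermined constant. Carpentier et al. (2021) showed that one-sidedness helps in the related problem of locating the null distribution.

**Student mixtures.** Ruppert et al. (2007) and Qu et al. (2012) proposed to fit mixtures of non-central Student distributions. Brennan et al. (2020) gave conservative estimators for general parametric families. We know of no minimax rate for $\pi_0$ with Student statistics.

### 1.2 Optimal rates, sample size and FDR control

Write $L=\log m$. We prove that the minimax risk for $\pi_0$ is $\exp\{-(1+o(1))\Lambda\}$, where $\Lambda$ is given by Table 1.

| | two-sided | one-sided |
|---|---|---|
| Gaussian | $\theta_0\sqrt L$ | $\kappa_G\sqrt{\theta_0}\,L^{3/4}$ |
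| Student | $\theta_0\sqrt{2L/\pi}$ | $\sqrt{\theta_0}\,\big(4L/(\pi\sqrt3)\big)^{3/4}$ |

Table 1: *The exponent $\Lambda$. The constant $\kappa_G$ is defined by an extremal problem in Section 3.1, and lies between 0.87 and 1.07. Its Student counterpart is about 0.794.*

The degrees of freedom do not appear in the table, and the Student bounds cannot be improved by returning to the raw observations. The same exponent describes the smallest achievable gap between the FDR and its target.

The proofs reduce the problem to an extremal problem for subharmonic functions, which we solve by conformal mapping in both Student cases. The duality between linear estimators and two-point lower bounds goes back to Donoho and Liu (1991) and Juditsky and Nemirovski (2009). Polyanskiy and Wu (2019) combined it with complex analysis. Wu and Yang (2019) used extremal polynomials to exploit a gap at the origin when estimating a support size.

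**Organization of the paper.** Section 2 describes the model. Section 3 gives the optimal rates and their dependence on longitudinal sample size. Section 4 treats FDR control. Proofs are in the Appendix.

## 2. Background and notation

### 2.1 Model

**Testing one hypothesis.** The test statistic $X$ has density $f_\theta$, and the null hypothesis is $\theta=0$. In the *Gaussian* problem, $X\sim\mathcal N(\theta,1)$. In the *Student* problem, $X$ has the Student distribution with $k\ge1$ degrees of freedom and non-centrality parameter $\theta$.

In *one-sided* problems, $\theta$ ranges over $D=[0,\infty)$ and we set $d=1$. In *two-sided* problems, $D=\mathbb R$ and $d=2$. The $p$-values are the usual one- or two-sided ones.

**Testing several hypotheses.** The effects $\theta_1,\dots,\theta_m$ are drawn independently from
$$M=\pi_0\delta_0+(1-\pi_0)H .$$
Given the effects, the $X_i$ are independent with densities $f_{\theta_i}$. Fix $0<\pi_-<\pi_+\le1$. We denote by $\mathcal M$ the set of all $M$ such that $\pi_0\in[\pi_-,\pi_+]$ and $H$ is a probability measure on
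$$\Theta=\{\theta\in D:|\theta|\ge\theta_0\}.$$
Some gap is needed for uniform estimation, since arbitrarily small effects cannot be told from zero. The minimax risk is
$$\mathcal R_m=\inf_{\hat\pi_0}\sup_{M\in\mathcal M}\mathbb E_M|\hat\pi_0-\pi_0| .$$
Estimators and procedures may be randomized.

**Settings.** Both $\theta_0$ and $k$ may be fixed. They may also vary with $m$, as follows.

**Condition 1 (Moderate longitudinal sample size)** *As $m\to\infty$, $\theta_0$ is bounded away from 0 and $\theta_0^2=o(L)$. In Student problems, $k=o(L)$.*

### 2.2 False Discovery Rate control, criticality and purity

The False Discovery Proportion (FDP) is the fraction of true nulls among the rejections, with $0/0=0$. The FDR is its expectation. The power $\Pi_m$ is the fraction of true alternatives that are rejected.

Let $G=\pi_0\,\mathrm{id}+(1-\pi_0)G_1$ be the distribution function of the $p$-values, and $\widehat G_m$ its empirical version. The BH95 procedure at level $a\in[0,1]$ uses the threshold $\sup\{t\in[0,1]:a\widehat G_m(t)\ge t\}$. Given effects of which $m_0$ are zero, its FDR is exactly $am_0/m$ (Benjamini and Yekutieli, 2001). For a target $\alpha<\pi_0$, the *Oracle* therefore uses $a=\alpha/\pi_0$.

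Let $\alpha^*=\inf_{0<t\le1}t/G(t)$. The Oracle has positive asymptotic power when $\alpha>\pi_0\alpha^*$, which is the intrinsic critical value of Chi (2007).

Plug-in procedures based on a consistent estimate of $\overline\pi_0=G'(1)$ have critical value $\overline\pi_0\alpha^*$. Above it, their FDP tends to $\alpha\pi_0/\overline\pi_0$ (Neuvial, 2013). The problem is *pure* if $\overline\pi_0=\pi_0$.

## 3. Optimal estimation of $\pi_0$

### 3.1 An extremal problem

For $z=x+iy$, and with $a_-=\max(-a,0)$, define
$$q(z)=\begin{cases}y^2/2&\text{two-sided Gaussian problem,}\\ (y^2+x_-^2)/2&\text{one-sided Gaussian problem,}\\ (\operatorname{Re}z^2)_-/2&\text{Student problems.}\end{cases}$$

Informally, $q$ arises as follows. An estimator $m^{-1}\sum_iK(X_i)$ has mean $\pi_0F(0)+(1-\pi_0)\int F\,dH$, where $F(\theta)=\mathbb E_\theta K(X)$. The function $F$ is entire, and its modulus is at most about $e^q$ times the size of $K$. Bias and standard deviation are balanced when $|F|\le1$ on $\Theta$ and $K$ has size $\sqrt m$. One then wants $F(0)$ as large as possible. Taking logarithms and rescaling $z$ by $\sqrt L$ leads to the following problem.

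Put $Q(w)=\frac12+q(z)$ for $w=z^d$. This is well defined, because $q$ is even when $d=2$. Let $\mathcal S$ be the set of subharmonic functions $v$ on $\mathbb C$ such that
$$v\le Q\ \text{ on }\mathbb C,\qquad v\le0\ \text{ on }\mathbb R_+=[0,\infty).$$

**Lemma 1 (Extremal function)** *The set $\mathcal S$ has a largest element $u$. This function is non-negative, and harmonic on $\{|w|<\rho\}\setminus\mathbb R_+$ for some $\rho>0$. The limit*
$$\kappa=\lim_{t\downarrow0}u(-t)/\sqrt t$$
*exists and is finite.*

**Proposition 2 (Values of $\kappa$)**

1. *In the two-sided Gaussian problem, $\kappa=1$.*
2. *In the one-sided Gaussian problem, $\kappa=\kappa_G$ satisfies $2\cdot3^{-3/4}\le\kappa_G<1.07$.*
3. *In the two-sided Student problem, $\kappa=\sqrt{2/\pi}$.*
4. *In the one-sided Student problem, $\kappa=(4/(\pi\sqrt3))^{3/4}$.*

The four entries of Table 1 can now be written as
$$\Lambda=\kappa L\,(\theta_0/\sqrt L)^{d/2}.$$
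Under Condition 1, we have $\log L=o(\Lambda)$ and $\Lambda=o(L)$.

### 3.2 Convergence rates

The first proposition provides estimators. Their bias is non-negative even when there is no gap, which will matter for FDR control.

**Proposition 3 (Conservative kernels)** *Assume Condition 1 and fix $\eta\in(0,1/7)$. For $m$ large enough, there is a function $K$ such that:*

1. *$\mathbb E_0K(X)=1$, and $\mathbb E_\theta K(X)\ge0$ for all $\theta\in D$;*
2. *$\mathbb E_\theta K(X)\le e^{-(1-7\eta)\Lambda}$ for all $\theta\in\Theta$;*
3. *$\mathbb E_\theta K(X)^2\le Cm^{1-2\eta}$ for all $\theta\in D$, where $C$ does not depend on $m$.*

The second proposition shows that no estimator can do better.

**Proposition 4 (Indistinguishable mixtures)** *Assume Condition 1, fix $\eta>0$, and let $\gamma=e^{-(1+\eta)\Lambda}$. For $m$ large enough, there are $M_1,M_2\in\mathcal M$, with marginal densities $p_1,p_2$ for $X$, such that*
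$$M_2\{0\}-M_1\{0\}\ge\frac{\pi_+-\pi_-}{4}\,\gamma,\qquad m\int\frac{(p_2-p_1)^2}{p_1}\le2\gamma^4 .$$

Together they give the main result.

**Theorem 5 (Minimax rate for $\pi_0$)** *Under Condition 1, in each of the four problems,*
$$\log\mathcal R_m=-(1+o(1))\,\Lambda .$$

Thus $\pi_0$ can be estimated faster than any power of $1/\log m$, even from Student statistics with one degree of freedom. No power of $1/m$ is attainable.

Purity does not govern these rates. The one-sided Gaussian problem is pure, but Storey's estimator is far from optimal there. For fixed $\theta_0$, its worst-case bias with cut-off $1-h$ is $\exp\{-(1+o(1))\theta_0\sqrt{2\log(1/h)}\}$ as $h\to0$. Consistency requires $mh\to\infty$, so its exponent is $O(L^{1/2})$, against the optimal order $L^{3/4}$.

### 3.3 Longitudinal sample size and unknown variances

One might hope to avoid the Student loss by using the raw observations, for example by pooling variances across hypotheses. This is impossible if the variances are unrestricted.

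**Proposition 6 (Raw observations)** *Suppose that one observes $Y_i\sim\mathcal N(\sigma_i\theta_ie_1,\sigma_i^2I_{k+1})$, where the pairs $(\theta_i,\sigma_i)$ are drawn independently from an unknown distribution with first marginal in $\mathcal M$. Then Theorem 5, and Theorem 8 below, hold for methods based on $Y_1,\dots,Y_m$, with the Student value of $\Lambda$.*

After a rotation, this is the one-sample problem with $n=k+1$ observations per hypothesis. A minimal effect size $\delta$ (mean over standard deviation) corresponds to $\theta_0=\delta\sqrt n$. Substituting in Table 1 gives the following.

**Corollary 7 (Cost of unknown variances)** *Fix $\delta>0$ and let $2\le n=o(\log m)$. In the two-sided one-sample problem,*
$$-\log\mathcal R_m\sim\begin{cases}\delta\sqrt{n\log m}&\text{if the variances are known,}\\[2pt] \delta\sqrt{(2/\pi)\,n\log m}&\text{if they are unknown.}\end{cases}$$

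For a single test, the efficiency of Student's statistic tends to 1 as $n\to\infty$. For the estimation of $\pi_0$, it stays at $2/\pi$ throughout the range $n=o(\log m)$. Equivalently, $m$ Student statistics are worth $m^{2/\pi+o(1)}$ Gaussian ones.

Two-sample problems are covered by taking $\theta_0=\delta/\sqrt{1/n_X+1/n_Y}$. For the lower bound, setting the nuisance mean to zero only adds one degree of freedom, which does not change $\Lambda$.

## 4. Consequences for False Discovery Rate control

Throughout this section, $\alpha\in(0,\pi_-)$ is fixed.

### 4.1 A bound for all procedures

A procedure need not estimate $\pi_0$ explicitly. The next result shows that avoiding this step does not help.

**Theorem 8 (Intrinsic bound for FDR)** *Under Condition 1, every sequence of multiple testing procedures satisfies*
$$\sup_{M\in\mathcal M}|\mathrm{FDR}-\alpha|\ge e^{-(1+o(1))\Lambda}.$$
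*In particular, a procedure that controls FDR at level $\alpha$ on $\mathcal M$ has $\mathrm{FDR}\le\alpha-e^{-(1+o(1))\Lambda}$ for some $M\in\mathcal M$.*

### 4.2 A plug-in procedure that attains the bound

Let $m\ge3$ and $J=\lceil L^2\rceil$; for $m\le2$, use BH95. Consider the functions $K$ such that
$$\mathbb E_0K=1,\qquad \mathbb E_\theta K\ge0\quad\text{and}\quad\mathbb E_\theta K^2\le me^{-L^{4/5}}\quad\text{for all }\theta\in D. \tag{1}$$
The constant 1 is such a function. For $1\le j\le J$, let $K_j$ minimize
$$\sup\{\mathbb E_\theta K:\theta\in D,\ |\theta|\ge j/L\}$$
under (1), up to an error $1/m$. This convex program does not involve the data. Set
$$\hat\pi_0=\min_{j\le J}\frac1m\sum_{i=1}^mK_j(X_i),\qquad h=\big(Je^{-L^{4/5}}\big)^{1/4}.$$
Draw $U$ uniformly on $[0,1]$, independently of the data, and apply the BH95 procedure at level
$$\hat a=\frac{(\alpha-h)_+}{\max(\hat\pi_0+hU,\ \alpha)} .$$

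The usual proofs of FDR control require $\hat\pi_0$ to be monotone in the $p$-values, which it need not be here. Instead, the perturbation $hU$ makes the level nearly independent of the data. A similar device is used for replicable algorithms (Impagliazzo et al., 2022).

**Theorem 9 (Optimal plug-in procedure)**

1. *For every $m$ and every $(\theta_1,\dots,\theta_m)\in D^m$, the procedure has $\mathrm{FDR}\le\alpha$.*
2. *For fixed $k$ and every fixed $\theta_0>0$,*
$$\sup_{\mathcal M}\mathbb E|\hat\pi_0-\pi_0|=e^{-(1+o(1))\Lambda},\qquad\sup_{\mathcal M}(\alpha-\mathrm{FDR})=e^{-(1+o(1))\Lambda}.$$
3. *In addition, fix $M\in\mathcal M$ such that $\alpha>\pi_0\alpha^*$, and let $\tau>0$ solve $G(\tau)=\pi_0\tau/\alpha$. For every $\eta>0$,*
$$|\mathrm{FDP}-\alpha|+|\Pi_m-G_1(\tau)|=O_P\big(e^{-(1-\eta)\Lambda}\big).$$

The procedure therefore reaches the asymptotic power of the Oracle at every level above the intrinsic critical value, whether or not the problem is pure.

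### 4.3 Practical implications

At a fixed effect size, the two-sided exponent depends on the design only through $n\log m$. Doubling the longitudinal sample size is thus worth as much as squaring the number of hypotheses. In one-sided problems the relevant quantity is $n(\log m)^3$, so knowing the sign of the effects changes the order of the exponent.

These results concern the logarithm of the risk, and the tuning in Section 4.2 is chosen for asymptotic purposes. They use the Gaussian or Student form of the alternatives, and allow arbitrarily large effects. We have not found a closed form for $\kappa_G$, and we do not treat the regime in which $k$ is of order $\log m$.

## Appendix: proofs

The letter $C$ denotes constants that do not depend on $m$; they may depend on $\eta$. We use two standard facts about subharmonic functions (Ransford, 1995, Chapter 3).

- For a family that is locally uniformly bounded above, the upper semicontinuous regularization of the supremum is subharmonic. The same holds for the upper limit of such a sequence.
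- A subharmonic function that is bounded above on a domain with non-polar boundary, and has upper limit at most 0 at every finite boundary point, is non-positive.

We also use Theorem 4.4.2 of Hörmander (1990), in dimension one.

**(H)** *If $\varphi$ is subharmonic on $\mathbb C$ and $\int|g|^2e^{-\varphi}<\infty$, then $\bar\partial\psi=g$ has a solution with $\int|\psi|^2e^{-\varphi}(1+|w|^2)^{-2}\le\int|g|^2e^{-\varphi}$.*

## Appendix A. Proofs of Section 3

### The extremal problem

**Proof of Lemma 1.** Let $t\ge0$ and $N\ge0$. Suppose that $v$ is subharmonic, $v\le0$ on $\mathbb R_+$, and $v\le N$ on the disc $|w-t|\le1$. Then
$$v(w)\le2N|w-t|^{1/2}\qquad\text{on this disc.} \tag{2}$$
Indeed, $\zeta=\sqrt{t-w}$ maps the disc slit along $[t,t+1]$ onto a half-disc. There the harmonic measure of the arc is $\frac4\pi\operatorname{Re}\arctan\zeta\le\frac4\pi|\zeta|$.

Let $u$ be the regularized supremum of $\mathcal S$. It is subharmonic. It is at most $Q$ because $Q$ is continuous, and at most 0 on $\mathbb R_+$ by (2). Hence it is the largest element of $\mathcal S$. Since $0\in\mathcal S$, we have $u\ge0$.

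By (2), $u\le1/4$ on some disc $|w|<\rho$. The Poisson modification of $u$ on any small disc inside the slit disc is then still in $\mathcal S$, so $u$ is harmonic on the slit disc. It tends to 0 on the slit. By reflection, $\zeta\mapsto u(-\zeta^2)$ extends harmonically from $\operatorname{Re}\zeta>0$ to a neighbourhood of 0. The limit $\kappa$ is its derivative at 0 along the real axis. ∎

**Proof of Proposition 2, Gaussian problems.** In the two-sided problem, consider the function of $z$ equal to $|y|$ for $|y|\le1$ and to $(1+y^2)/2$ otherwise. It is convex and even, and defines an element of $\mathcal S$. Conversely, the maximum principle on the strip $0<y<1$ gives $u(z^2)\le y$ there. Hence $\kappa=1$.

In the one-sided problem, $Q=(1+s^2)/2$, where $s$ is the distance from $w$ to $\mathbb R_+$. We have $\operatorname{Re}\sqrt{-w}\le\sqrt s$ and $2\cdot3^{-3/4}\sqrt s\le(1+s^2)/2$. So $2\cdot3^{-3/4}\operatorname{Re}\sqrt{-w}$ belongs to $\mathcal S$, which gives the lower bound.

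For the upper bound, let $a>0$ and
$$P(\zeta)=\operatorname{Re}\Big[\Big(\frac1{2a}+\frac{16a^3}{15}\Big)\zeta-\frac{2a}3\zeta^3+\frac{\zeta^5}{10a}\Big].$$
This harmonic polynomial vanishes on $\operatorname{Re}\zeta=0$. On $\operatorname{Re}\zeta=a$ it equals $(1+|\zeta|^4)/2\ge Q(-\zeta^2)$. By the Phragmén–Lindelöf principle, $u(-\zeta^2)\le P(\zeta)$ between these lines. Taking $a=5/8$ gives $\kappa_G<1.061$. ∎

**Proof of Proposition 2, Student problems.** Put $p=2/d$, so that $Q(w)=\frac12+\frac12(\operatorname{Re}w^p)_-$. We construct $u$ explicitly. For $\xi$ in the upper half-plane, and with principal branches, let
$$W(\xi)=\frac{2\xi^2}{\pi(1-\xi^2)^{1/2}},\qquad B(\xi)=\frac\xi\pi\qquad\text{(two-sided)},$$
$$W(\xi)=\frac{A\xi^2}{(1-\xi^2)^{1/4}(1-\frac23\xi^2)^{1/2}},\qquad B(\xi)=\frac{\xi}{\pi(3-2\xi^2)}\qquad\text{(one-sided)},$$
where $A=(4/(9\sqrt3\,\pi))^{1/2}$.

*Step 1: the map $W$.* In the variable $\xi'=-1/\xi$,
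$$\log W=\text{constant}-\sum_ja_j\log(\xi'-b_j),$$
with $b_j$ real, $a_j>0$ and $\sum_j a_j=2$. The derivative has positive imaginary part on the upper half-plane. Integrating it along segments shows that $\log W$ is injective. As $0<\arg W<2\pi$, $W$ is injective too.

On the real axis, $\arg W$ is piecewise constant. As $\xi$ runs from $0$ to $+\infty$ and then from $-\infty$ to $0$, its values are:

- two-sided: $0,\frac\pi2,\frac{3\pi}2,2\pi$, with jumps at $1,\infty,-1$;
- one-sided: $0,\frac\pi4,\frac{3\pi}4,\frac{5\pi}4,\frac{7\pi}4,2\pi$, with jumps at $1,\sqrt{3/2},\infty,-\sqrt{3/2},-1$.

At each jump, $|W|\to\infty$. Thus $W$ maps the half-plane conformally onto $\Omega=\mathbb C\setminus(\mathbb R_+\cup\Gamma)$. Here $\Gamma$ is a union of two or four closed radial half-lines that avoid the origin, and $Q=1/2$ on $\Gamma$.

For $w=W(\xi)$, define
$$\omega(w)=\tfrac2\pi\operatorname{Im}\operatorname{artanh}\xi,\qquad \tilde u(w)=\operatorname{Im}\Psi(\xi),\qquad\text{where }\Psi=\tfrac1\pi\operatorname{artanh}+B .$$
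Both functions are harmonic on $\Omega$ and extend continuously to $\mathbb C$. Both vanish on $\mathbb R_+$. On $\Gamma$, we have $\omega=1$ and $\tilde u=1/2$. Since $0\le\omega\le1$, the function $\omega$ is superharmonic on $\mathbb C\setminus\mathbb R_+$.

*Step 2: a radial identity.* In the two-sided problem,
$$\Psi'=\frac{2-\xi^2}{\pi(1-\xi^2)},\qquad\frac{W'}W=\frac{2-\xi^2}{\xi(1-\xi^2)} .$$
In the one-sided problem,
$$\Psi'=\frac{2\xi^4-13\xi^2+12}{\pi(1-\xi^2)(3-2\xi^2)^2},\qquad\frac{W'}W=\frac{2\xi^4-13\xi^2+12}{2\xi(1-\xi^2)(3-2\xi^2)} .$$
In both cases $W\Psi'/W'=pB$. Therefore $\frac{d}{ds}[s^{-p}\tilde u(sw)]=-\frac p2s^{-p-1}\omega(sw)$ along rays contained in $\Omega$. By integration and continuity, for all $w\in\mathbb C$ and $s\ge1$,
$$\tilde u(w)=s^{-p}\tilde u(sw)+\frac p2\int_1^s\omega(tw)\,t^{-p-1}dt . \tag{3}$$

*Step 3: bounds on $\tilde u$.* Let $w\to\infty$ along a ray contained in $\Omega$. Then $\xi$ tends to the jump point that corresponds to the sector of this ray.

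In the sectors where $\operatorname{Re}w^p>0$, $B$ remains bounded, and so does $\tilde u$. The other sectors correspond to the poles of $B$, namely $\infty$ (two-sided) or $\pm\sqrt{3/2}$ (one-sided). The ratio $W^p/(2B)$ equals
$$\frac{\xi}{(1-\xi^2)^{1/2}}\qquad\text{or}\qquad\frac{3\pi A^2\xi^3}{2(1-\xi^2)^{1/2}},$$
respectively, and it tends to $i$ at these poles. So in these sectors $\tilde u(w)=-\frac12\operatorname{Re}w^p+o(|w|^p)$.

In all sectors, then, $s^{-p}\tilde u(sw)\to Q(w)-\frac12$ as $s\to\infty$. Letting $s\to\infty$ in (3), and using continuity on the remaining rays, gives
$$0\le Q-\tfrac12\le\tilde u\le Q. \tag{4}$$

*Step 4: $\tilde u$ is subharmonic.* At points of $\mathbb R_+$, the sub-mean inequality follows from $\tilde u\ge0$. Near a point $w_0\in\Gamma$, choose $s$ so large that $w_0/s\in\Omega$. Applying (3) at $w/s$ expresses $s^{-p}\tilde u(w)$ as a harmonic function minus a superharmonic one. Hence $\tilde u\in\mathcal S$.

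*Step 5: $\tilde u=u$.* The difference $u-\tilde u$ is subharmonic on $\Omega$, at most $1/2$ by (4), and non-positive on $\mathbb R_+\cup\Gamma$. It is therefore non-positive, and $\tilde u=u$.

Finally, take $\xi=i\epsilon$ with $\epsilon\downarrow0$. In the two-sided problem, $w\sim-2\epsilon^2/\pi$ and $u\sim2\epsilon/\pi$, so $\kappa=\sqrt{2/\pi}$. In the one-sided problem, $w\sim-A\epsilon^2$ and $u\sim4\epsilon/(3\pi)$, so $\kappa^4=(4/(3\pi))^4A^{-2}=(4/(\pi\sqrt3))^3$. ∎

### Upper bound

**Lemma 10 (A nearly extremal entire function)** *Assume Condition 1 and fix $\eta\in(0,1/7)$. For $m$ large enough, there is an entire function $F$, non-negative on $\mathbb R$, with $F(0)=1$, $F\le e^{-(1-7\eta)\Lambda}$ on $\Theta$, and*
$$|F(z)|\le m^{1/2-\eta}\exp\{(1-\eta)q(z)-|z|\}\qquad(z\in\mathbb C). \tag{5}$$

**Proof.** *Step 1: from $u$ to an entire function.* Let
$$V(w)=\tfrac12(1-6\eta)L\,u\big((w-\theta_0^d)/L^{d/2}\big).$$
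By Lemma 1, $2V(0)=(1-6\eta+o(1))\Lambda$. For large $m$, $V$ is harmonic on a fixed disc around 0. Write $V=\operatorname{Re}\Xi$ there, with $\Xi$ holomorphic. Let $\chi$ be a fixed smooth cut-off supported in this disc and equal to 1 near 0.

Apply (H) with $g=e^\Xi\bar\partial\chi$ and $\varphi=2V+\log|w|^2$. The right-hand side of (H) is $\int|\bar\partial\chi|^2|w|^{-2}\le C$. The solution $\psi$ is holomorphic near 0, and the singular weight forces $\psi(0)=0$. So $E=\chi e^\Xi-\psi$ is entire, $|E(0)|^2=e^{2V(0)}\ge1$, and
$$\int|E|^2e^{-2V}(1+|w|^2)^{-3}\le C .$$
By the sub-mean inequality, for $0<\epsilon\le1$,
$$|E(w)|^2\le C\epsilon^{-2}(1+|w|)^6\exp\Big\{\sup_{|w'-w|\le\epsilon}2V(w')\Big\}. \tag{6}$$

For real $w\ge\theta_0^d$, (2) bounds the supremum by $CL(1+w)^2\sqrt\epsilon$. Taking $\epsilon=L^{-2}(1+w)^{-4}$ gives
$$|E(\theta^d)|^2\le CL^4(1+|\theta|)^{28}\qquad(\theta\in\Theta). \tag{7}$$

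For general $z$, take $\epsilon=1$. If $|w'-z^d|\le1$, then $w'-\theta_0^d$ has a $d$-th root $z'$ with $|z'-z|\le\theta_0+1$. Now $u\le Q$, $q$ is homogeneous of degree 2, and $|\nabla q(z)|\le|z|$. Hence
$$\log|E(z^d)|^2\le(1-6\eta)\big(L/2+q(z)\big)+o(1)\big(L+\sqrt L|z|\big), \tag{8}$$
where $o(1)$ does not depend on $z$.

*Step 2: a damping factor.* Let $\beta(s)=(1-e^{-s})/s$, which satisfies $|\beta(s)|\le e^{(\operatorname{Re}s)_-}\min(1,2/|s|)$. With $N=\lceil\eta L\rceil$, put
$$T(z)=\prod_{j\ge1}\beta\Big(\frac{\eta z^2}{4Nj^2}\Big)^N .$$
This function is entire, $T(0)=1$, and $0<T\le1$ on $\mathbb R$. The argument of $\beta$ has modulus at least $2e$ whenever $j\le|z|\sqrt{\eta/N}/5$. Also $(\operatorname{Re}z^2)_-/2\le q(z)$ in all four problems. Therefore
$$\log|T(z)|\le\eta q(z)+\eta L+1-\eta\sqrt L\,|z|/5 . \tag{9}$$

*Step 3: conclusion.* Let
$$F(z)=E(z^d)\,\overline{E(\bar z^d)}\,T(z)\big/|E(0)|^2 .$$
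Then $F$ is entire, $F(0)=1$, and $F\ge0$ on $\mathbb R$. Since $q(\bar z)=q(z)$, inequalities (8) and (9) give (5) for large $m$.

On $\Theta$, combine (7) with $T\le1$ for $|\theta|\le10\sqrt L$, and with (9) for larger $|\theta|$. As $q=0$ on $\Theta$, this gives $F\le CL^{18}e^{-2V(0)}$. We conclude because $\log L=o(\Lambda)$. ∎

In Student problems we work with $S=X/\sqrt{k+X^2}$, an increasing function of $X$. It is distributed as $\langle Y,e_1\rangle/|Y|$ for $Y\sim\mathcal N(\theta e_1,I_{k+1})$. Under the null, $S$ is independent of $|Y|$. Its likelihood ratio is therefore
$$\ell_\theta(s)=e^{-\theta^2/2}\,\mathbb E\,e^{\theta sR},\qquad R\sim\chi_{k+1}. \tag{10}$$

**Proof of Proposition 3.** Let $F$ be given by Lemma 10, and put $b=m^{1/2-\eta}$. It suffices to find $K$ such that $\mathbb E_\theta K=F(\theta)$ and $\mathbb E_\theta K^2\le Cb^2$ on $D$.

*Gaussian problems.* Let $K(t)=\mathbb EF(t+iZ')$, where $Z'$ is standard normal. With $Z$ an independent copy of $Z'$, the mean value property gives
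$$\mathbb E_\theta K=\mathbb EF(\theta+Z+iZ')=F(\theta).$$
The integrals converge absolutely by (5). Shifting the contour, for any real $x$,
$$K(t)=\frac1{\sqrt{2\pi}}\int F(x+iy)\,e^{(x+iy-t)^2/2}\,dy .$$
Taking $x=t$ gives $|K(t)|\le b$ for $t\in D$, which settles the two-sided problem.

In the one-sided problem, for $t<0$, taking $x=t/2$ gives $K(t)^2\le b^2e^{(1/2-\eta/4)t^2}$. Since $f_\theta(t)\le f_0(t)$ for $t<0\le\theta$, the bound on the second moment follows.

*Student problems.* Write $F(z)=F_0(z^2/2)+zF_1(z^2/2)$, with $F_0$ and $F_1$ entire. By (5), and the maximum principle near 0,
$$|F_j(v)|\le Cb\exp\{(\operatorname{Re}v)_--|v|^{1/2}\}.$$
The integral $g_j(a)=\frac1{2\pi i}\int_{\operatorname{Re}v=c}F_j(v)e^{av}dv$ does not depend on $c$. Taking $c=0$ gives $|g_j|\le Cb$. Letting $c\to\pm\infty$ shows that $g_j$ vanishes outside $[0,1]$. By Fourier inversion,
$$F(\theta)=\int_0^1\big(g_0(a)+\theta g_1(a)\big)e^{-a\theta^2/2}\,da . \tag{11}$$

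Suppose first that $k=1$. The null density of $S$ is then $1/(\pi\sqrt{1-s^2})$, and $R$ has density $re^{-r^2/2}$. From (10), we obtain
$$\frac1\pi\int_{s^2<1-a}\frac{\ell_\theta(s)\,ds}{\sqrt{1-a-s^2}}=e^{-a\theta^2/2},\qquad \ell_\theta(s)-\ell_\theta(-s)=\sqrt{2\pi}\,\theta s\,e^{-(1-s^2)\theta^2/2}.$$
The first identity follows by expanding $e^{\theta sR}$, using $\mathbb ER^{2l}=2^ll!$ and the arcsine moments $\binom{2l}l((1-a)/4)^l$. The second is a Gaussian integral over the real line. By (11), the function
$$K(s)=\sqrt{1-s^2}\,\Big[\int_0^{1-s^2}\frac{g_0(a)\,da}{\sqrt{1-a-s^2}}+\sqrt{2\pi}\,\operatorname{sign}(s)\,g_1(1-s^2)\Big]$$
satisfies $\mathbb E_\theta K(S)=F(\theta)$. Clearly $|K|\le Cb$.

For $k>1$, let $Z$ be an independent $\mathrm{Beta}(\frac12,\frac{k-1}2)$ variable. Then $X/\sqrt{kZ}$ is a Student variable with one degree of freedom and non-centrality $\theta$. Applying the preceding kernel to it and averaging over $Z$ preserves both the mean and the bound. ∎

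### Lower bound

**Lemma 11 (Comparison with the extremal function)** *Assume Condition 1. Let $F_m$ be entire functions, even if $d=2$, such that $|F_m|\le1$ on $\Theta$ and*
$$\log|F_m(z)|\le L/2+q(z)+o(1)\big(L+\sqrt L|z|\big).$$
*Then $\log|F_m(0)|\le(1+o(1))\Lambda$. The same holds along any subsequence.*

**Proof.** Define $v_m(w)=L^{-1}\log^+|F_m(z)|$, where $z^d=\theta_0^d+L^{d/2}w$. These functions are subharmonic, locally uniformly bounded, and zero on $\mathbb R_+$. Moreover $\limsup v_m\le Q$. By (2), the regularized upper limit belongs to $\mathcal S$. Hence $\limsup v_m\le u$.

Take $r<\sqrt\rho$. Let $P(\epsilon,\cdot)$ be the Poisson kernel of the half-disc $\{|\zeta|<r,\ \operatorname{Re}\zeta>0\}$ at the point $\epsilon>0$, restricted to the arc. It is the difference of the kernels of the full disc at $\epsilon$ and at $-\epsilon$. So $P(\epsilon,\cdot)/\epsilon$ converges uniformly, as $\epsilon\to0$, to a bounded function $P_0\ge0$.

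Put $\epsilon_m=(\theta_0/\sqrt L)^{d/2}$, which tends to 0. Subharmonicity and Fatou's lemma give
$$\limsup\frac{v_m(-\epsilon_m^2)}{\epsilon_m}\le\int P_0(\zeta)\,u(-\zeta^2)\,|d\zeta|=\kappa .$$
The last equality holds because $u(-\zeta^2)$ is harmonic on the half-disc and zero on its diameter. Finally, $Lv_m(-\epsilon_m^2)=\log^+|F_m(0)|$ and $\Lambda=\kappa L\epsilon_m$. ∎

Let $M_0\in\mathcal M$ have $\pi_0=(\pi_-+\pi_+)/2$, and $H$ with density proportional to $(1+|\theta|-\theta_0)^{-2}$ on $\Theta$. Let $p_0$ be the corresponding density of $X$, and set $\|f\|^2=\int|f|^2/p_0$.

**Lemma 12 (Growth of the densities)** *Under Condition 1, the analytic continuation $f_z$ of $f_\theta$ satisfies*
$$\log\|f_z\|\le q(z)+o(1)\big(L+\sqrt L|z|\big).$$

**Proof.** *Gaussian problems.* We have $|f_z|=e^{y^2/2}f_x$. Using the null component for $|t|\le\theta_0$ and $H$ otherwise,
$$p_0(t)\ge C^{-1}e^{-\theta_0^2/2}(1+|t|)^{-2}\qquad(t\in D).$$
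So $\int_Df_x^2/p_0\le Ce^{\theta_0^2/2}(1+|x|)^2$. In the one-sided problem, the remaining part of the integral is at most $C\int_{-\infty}^0f_x^2/f_0\le Ce^{x_-^2}$. The claim follows.

*Student problems.* Since $p_0\ge\pi_-f_0$, we have $\|f_z\|\le C\sup_{|s|\le1}|\ell_z(s)|$. By (10), $\ell_z(s)=e^{-z^2/2}I(sz)/I(0)$, where
$$I(v)=\int_0^\infty r^ke^{-r^2/2+rv}\,dr .$$
Deform the contour into the segment $[0,v]$ followed by $v+\mathbb R_+$. This yields
$$|I(v)|\le e^{(\operatorname{Re}v^2)_+/2}\Big(|v|^{k+1}+\int_0^\infty(|v|+t)^ke^{-t^2/2}dt\Big).$$
For $a\ge0$ we have $a^k\le k^{k/2}e^{a\sqrt k}$. Integrating over $[\sqrt k,\sqrt k+1]$ gives $I(0)\ge k^{k/2}e^{-2k}$. Hence
$$|\ell_z(s)|\le3\exp\{q(z)+2\sqrt k\,|z|+3k\},$$
and we conclude because $k=o(L)$. ∎

**Proof of Proposition 4.** Put $\epsilon=\gamma^2/\sqrt m$. Let $\mathcal C$ be the convex symmetric set of functions $\int f_\theta\,d\nu(\theta)$, where $\nu$ is a finitely supported signed measure on $\Theta$ with $|\nu|(\Theta)\le1$. We claim that, for large $m$, the distance from $\gamma f_0$ to $\mathcal C$ in the Hilbert norm $\|\cdot\|$ is less than $\epsilon$.

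Otherwise, along a subsequence, separation gives $K$ with $\int K^2p_0=1$ such that $F(z)=\int Kf_z$ satisfies
$$\gamma F(0)\ge\epsilon+\sup_\Theta|F| .$$
By the Cauchy–Schwarz inequality, $|F(z)|\le\|f_z\|$, and $F$ is entire by Lemma 12 and Morera's theorem. Divide $F$ by $\epsilon+\sup_\Theta|F|$, and take the even part if $d=2$. Since $\log(1/\epsilon)=L/2+o(L)$, the result satisfies the assumptions of Lemma 11. But its value at 0 is at least $e^{(1+\eta)\Lambda}$. This contradiction proves the claim.

Take $\nu$ as in the claim. By Cauchy–Schwarz again, $|\gamma-\nu(\Theta)|\le\epsilon$. The signed measure
$$\Delta=\gamma\delta_0-\nu+(\nu(\Theta)-\gamma)M_0$$
has total mass 0 and satisfies $\|\int f_\theta\,d\Delta\|\le2\epsilon$. For large $m$, $\Delta\{0\}\ge\gamma/2$, and the positive and negative parts $\Delta_\pm$ have a common mass $\mu\le1$. With $b=(\pi_+-\pi_-)/2\le1/2$, let
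$$M_1=(1-b\mu)M_0+b\Delta_-,\qquad M_2=(1-b\mu)M_0+b\Delta_+ .$$
Both belong to $\mathcal M$, and $M_2-M_1=b\Delta$. Since $p_1\ge p_0/2$, we get $\int(p_2-p_1)^2/p_1\le8b^2\epsilon^2\le2\gamma^4/m$. ∎

**Proof of Theorem 5.** With $K$ from Proposition 3, the estimator $m^{-1}\sum_iK(X_i)$ has bias at most $e^{-(1-7\eta)\Lambda}$ and standard deviation at most $Cm^{-\eta}$. The latter is negligible because $\Lambda=o(L)$.

For the mixtures of Proposition 4, Pinsker's inequality bounds the total variation distance between the laws of the two samples by $\gamma^2$. Hence
$$\mathcal R_m\ge(\pi_+-\pi_-)\,\gamma\,(1-\gamma^2)/8 .$$
Letting $\eta\to0$ in both bounds concludes the proof. ∎

**Proof of Proposition 6.** The Student statistic is a function of $Y_i$, so only the lower bounds need proof. Fix $m$, and let $M$ be one of the two mixtures of Proposition 4. As in the Hunt–Stein argument, draw $\log\sigma_i$ uniformly on $[0,N]$, independently of $\theta_i$.

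Write $Y_i=\sigma_iY_i'$. Given $(\theta_i,Y_i')$, the law of $\log|Y_i|$ is within $\min(1,|\log|Y_i'||/N)$ of the uniform law on $[0,N]$ in total variation. So, up to an error that vanishes as $N\to\infty$, the norms $|Y_i|$ may be replaced by independent variables with a known law.

Given the Student statistic, the direction of $Y_i$ has a law that does not depend on $\theta_i$. Under both mixtures, any method based on the $Y_i$ can therefore be imitated, with arbitrarily small error, by a randomized method based on the Student statistics. The lower bounds of Theorems 5 and 8 use only these two mixtures. ∎

## Appendix B. Proofs of Section 4

**Proof of Theorem 8.** Take $M_1,M_2$ from Proposition 4, and let $\mathcal A$ be the rejection set. Conditioning on the data shows that the FDR under $M_j$ equals $M_j\{0\}\,\Phi_j$, where
$$\Phi_j=\mathbb E_{M_j}\Big[\frac1{|\mathcal A|\vee1}\sum_{i\in\mathcal A}\frac{f_0}{p_j}(X_i)\Big].$$
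We have $f_0/p_j\le1/\pi_-$ and $|f_0/p_1-f_0/p_2|\le|p_2-p_1|/(\pi_-p_1)$. Changing first the integrand and then the measure gives
$$|\Phi_1-\Phi_2|\le\frac1{\pi_-}\,\mathbb E_{M_1}\max_i\frac{|p_2-p_1|}{p_1}(X_i)+\frac{\gamma^2}{\pi_-}\le\frac{3\gamma^2}{\pi_-}.$$
In the last step, the maximum is bounded by the square root of the sum of squares.

If both FDRs are within $t$ of $\alpha$, then
$$\frac{\alpha(\pi_+-\pi_-)\gamma}4\le\frac\alpha{M_1\{0\}}-\frac\alpha{M_2\{0\}}\le\frac{2t+3\gamma^2}{\pi_-}.$$
So $t\ge\gamma/C$ for large $m$. We conclude because $\eta$ is arbitrary. ∎

**Proof of Theorem 9.**

*Proof of (1).* If $h\ge\alpha$, there is almost surely no rejection, so assume $h<\alpha$. Fix the effects, and let
$$\pi^\circ=\min_{j\le J}\frac1m\sum_i\mathbb E_{\theta_i}K_j .$$
By the constraints (1), $\pi^\circ\ge m_0/m$ and
$$\mathbb E|\hat\pi_0-\pi^\circ|\le\big(Je^{-L^{4/5}}\big)^{1/2}=h^2. \tag{12}$$
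Given the data, the laws of $\hat\pi_0+hU$ and $\pi^\circ+hU$ differ by at most $|\hat\pi_0-\pi^\circ|/h$ in total variation. Replacing $\hat\pi_0$ by $\pi^\circ$ thus changes the FDR by at most $h$. After this replacement, the level is at most 1 and is independent of the data. Hence
$$\Big|\mathrm{FDR}-(\alpha-h)\,\mathbb E\frac{m_0/m}{\max(\pi^\circ+hU,\alpha)}\Big|\le h . \tag{13}$$
The ratio is at most 1, so $\mathrm{FDR}\le\alpha$.

*Proof of (2).* Let $j=\lfloor\theta_0L\rfloor$, which lies in $\{1,\dots,J\}$ for large $m$. Apply Proposition 3 with gap $j/L$, which tends to $\theta_0$. For each fixed $\eta$, the resulting kernel eventually satisfies the constraints (1). Hence
$$\beta_m:=\sup_{\theta\in\Theta}\mathbb E_\theta K_j\le e^{-(1+o(1))\Lambda}.$$
Under any $M\in\mathcal M$, we have $m_0/m\le\pi^\circ\le m_0/m+\beta_m$. By (12),
$$\mathbb E|\hat\pi_0-\pi_0|\le h^2+\beta_m+m^{-1/2}.$$

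The event $m_0/m\ge\alpha$ fails with probability at most $e^{-2m(\pi_--\alpha)^2}$. On this event, the ratio in (13) is at least $1-(\beta_m+h)/\alpha$. So
$$\alpha-\mathrm{FDR}\le\beta_m+3h+e^{-2m(\pi_--\alpha)^2}.$$
Since $\Lambda=O(L^{3/4})$, we have $h=o(e^{-\Lambda})$. This proves both upper bounds. The lower bounds are Theorems 5 and 8.

*Proof of (3).* For $\theta>0$, the likelihood ratio (10) increases with $s$. For any $\theta\neq0$, its even part increases with $|s|$. The same holds for Gaussian likelihood ratios. Thus $G$ is concave.

As $\pi_0\alpha^*<\alpha<\pi_0$, the concave function $G(t)-\pi_0t/\alpha$ is positive on $(0,\tau)$ and negative on $(\tau,1]$. Its slopes near $\tau$ are negative and bounded away from 0. The threshold $\hat\tau$ of the procedure therefore satisfies
$$|\hat\tau-\tau|\le C\big(|\hat a-\alpha/\pi_0|+\|\widehat G_m-G\|_\infty\big)$$
whenever the right-hand side is small enough. By part (2), the right-hand side is $O_P(e^{-(1-\eta)\Lambda})$.

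The empirical distribution functions of the null and non-null $p$-values converge uniformly at rate $m^{-1/2}$, and $m_0/m$ converges at the same rate. Hence
$$\mathrm{FDP}=\frac{\pi_0\hat\tau}{G(\hat\tau)}+O_P(m^{-1/2}),\qquad\Pi_m=G_1(\hat\tau)+O_P(m^{-1/2}).$$
Both main terms are Lipschitz functions of $\hat\tau$ near $\tau$, and $\pi_0\tau/G(\tau)=\alpha$. ∎
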